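# MINIMAX RATES FOR CONDITIONAL DISTRIBUTION FUNCTIONS ON SCALES BETWEEN THE COVARIATE AND ITS RANK

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent copies of a pair $(X,Y)$ of real random variables. Near a point $x$, let $X$ have an unknown $\gamma$-Hölder density $f$ that is bounded away from zero and infinity. The conditional distribution function at $x$ is to be estimated, given that it has smoothness $s>1$ on the scale $\int\varphi(f)$, where $\varphi$ is a known positive Lipschitz function. The Nadaraya–Watson and rank nearest neighbor scales are $\varphi(u)=1$ and $\varphi(u)=u$. It is shown that the usual rate $n^{-s/(2s+1)}$ is attainable for every $\gamma>0$ if and only if $\varphi$ is affine. Exact minimax rates are found in three further cases: $\varphi$ is non-affine and $C^4$; $\varphi$ has a corner; or the scale is one of the two classical ones, but it is not known which. The usual rate then requires precisely $\gamma\ge (s-1)/(4s+6)$, $\gamma\ge(s-1)/3$ and $\gamma\ge s-1$, respectively.

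## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$. Write $F$ for the distribution function (d.f.) of $X$, $f$ for its density, and $G_x$ for the conditional d.f. of $Y$ given $X=x$. Mehra, Rama Krishnaiah and Rao [13] studied two kernel estimators of $G_x$. The Nadaraya–Watson (NW) estimator smooths on the scale of $X$, and the rank nearest neighbor (RNN) estimator smooths on the scale of $F(X)$. With $s=m+1$ derivatives of the conditional d.f. and of $F$, they obtained the rate $n^{-s/(2s+1)}$ for both. They recommended the RNN estimator because, at a common bandwidth, its asymptotic variance is $f(x)$ times that of the NW estimator.

When $F$ is this smooth and $f(x)>0$, smoothness on either scale implies smoothness on the other. For a rougher design the two hypotheses differ. Each is still sufficient by itself: see Stone [14] for the covariate scale and Stute [15] for the rank scale. Our aim is to determine how far this extends. Can the two scales be combined? Can the data choose between them?

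For a positive function $\varphi$, consider the scale

$$T(t)=\int_x^t\varphi(f(u))\,du. \tag{1.1}$$

A bandwidth $a$ on this scale gives a window of width about $a/\varphi(f(x))$. The powers $\varphi(u)=u^\alpha$ give the window widths by which Jennen-Steinmetz and Gasser [10] connect kernel and nearest neighbor smoothing. The variance comparison of [13] suggests $\varphi(u)=\min(u,1)$, which uses ranks where $f<1$ and the covariate where $f>1$. A change of scale also changes the bias (cf. Carroll and Härdle [6]), and the hypothesis that controls it is that $G_t$ is $s$-smooth as a function of $T(t)$.

Under this hypothesis, with $s>1$ and with $f$ locally $\gamma$-Hölder and bounded above and below, we prove that the minimax rate is $n^{-s/(2s+1)}$ plus the term in the following table.

| Scale | Additional term | Least $\gamma$ giving the usual rate, for $s=m+1$ |
|---|---|---|
| $\varphi$ affine | none | no smoothness needed |
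| $\varphi\in C^4$, not affine | $n^{-\frac{1+6\gamma}{3+8\gamma}}$ | $m/(4m+10)$ |
| $\varphi$ Lipschitz with a corner, such as $\min(u,1)$ | $n^{-\frac{1+3\gamma}{3+6\gamma}}(\log n)^{-\frac{1+\gamma}{3+6\gamma}}$ | $m/3$ |
| NW or RNN, not known which | $n^{-\frac{1+\gamma}{3+2\gamma}}$ | $m$ |

The first row is essentially known and is included for comparison. The last row shows that the design smoothness assumed in [13] cannot be lowered if one estimator is to work uniformly under either hypothesis. The lower bounds apply to all estimators, whether or not they smooth the response. In the two middle rows, below the threshold, every sequence of estimators fails at some fixed distribution. We also allow additional covariates without responses, and find exactly how they affect the rates.

The closest model known to us is that of Azizyan, Singh and Wasserman [1], in which a regression function is Lipschitz in a metric built from a smoothed design density. They show a gain from unlabeled data in dimension above three, over classes that change with $n$. In our setting all the scales (1.1) are Lipschitz equivalent, so the effects studied here arise only for $s>1$.

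Our tools come from the estimation of integral functionals. For smooth $\varphi$ we use the Taylor expansions and random sign perturbations of Bickel and Ritov [2], Birgé and Massart [3], and Kerkyacharian and Picard [11]. For non-smooth $\varphi$ we use polynomial approximation and moment matching, following Lepski, Nemirovski and Spokoiny [12] and [5], [8], [9]. The rates in the table differ from the rates for those functionals, because the responses themselves carry information about $T$. That a union of two classes can be harder than either is known in the white noise model from Cai and Low [4].

Section 2 gives the assumptions and preliminaries. Section 3 constructs the estimators and proves their rates and asymptotic normality. Section 4 contains the lower bounds and the comparison of scales.

## 2. Assumptions and Preliminaries

We take $x=0$. The data are $(X_i,Y_i)$ for $i\le n$, together with $X_i$ for $n<i\le N$, where $N=N(n)\ge n$. The setting of [13] is $N=n$. The letters $c,C$ denote positive constants depending only on the fixed quantities below, and $n$ is assumed large.

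### 2.1. Assumptions

Fix $s>1$, $\gamma>0$, $L>0$, and intervals $I=[-r,r]$ and $J=[u_-,u_+]$, where $0<r\le1$, $0<u_-<u_+$ and $2ru_+<1$. Put $m=\lceil s\rceil-1$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ consist of the functions $g$ on a given interval such that $|g^{(j)}|\le L$ for $1\le j\le k$ and

$$|g^{(k)}(u)-g^{(k)}(v)|\le L|u-v|^{\beta-k}.$$

**A.I.** (i) On $I$, the d.f. $F$ has a density $f$ with values in $J$. (ii) $f\in\Sigma(\gamma,L)$ on $I$.

**A.II.** For $t\in I$ we have $G_t(y)=\Gamma(T(t),y)$, where $\Gamma(\cdot,y)\in\Sigma(s,L)$ on $T(I)$ for every $y$.

**A.III.** The function $\varphi:J\to(0,\infty)$ is known and Lipschitz.

A.III is assumed throughout. We say that $\varphi$ has a *corner* if, at some interior point $u$ of $J$,

$$\varphi(u+v)=\varphi(u)+b_1v+b_2|v|+O(v^2),\qquad b_2\ne0. \tag{2.1}$$

Let $\mathcal P(\varphi)$ be the class of laws satisfying A.I and A.II. Write $\mathcal P_{NW}$ and $\mathcal P_{RNN}$ for the cases $\varphi(u)=1$ and $\varphi(u)=u$. The minimax risk of a class is

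$$R(\mathcal P)=\inf_{\widehat G}\sup_{P\in\mathcal P}E\sup_y|\widehat G(y)-G_0(y)|.$$

Put $\varepsilon_N=(\log N/N)^{\gamma/(2\gamma+1)}/\log N$, and define

$$\rho_0=n^{-\frac s{2s+1}},\qquad \rho_1=(n^{1+2\gamma}N^{4\gamma})^{-\frac1{3+8\gamma}},\qquad \rho_2=(\varepsilon_N/n)^{\frac13},\qquad \rho_3=n^{-\frac{1+\gamma}{3+2\gamma}}.$$

Define $h_i$ by $\rho_i=(nh_i)^{-1/2}$. Then every $h_i\ge n^{-1/3}$, and

$$nh_0^{2s+1}=nh_1^3(N^2h_1)^{-\frac{4\gamma}{4\gamma+1}}=nh_2^3\varepsilon_N^2=nh_3^{3+2\gamma}=1. \tag{2.2}$$

If $\gamma\ge1/4$, then $h_1\ge1$.

### 2.2. Preliminaries

The following facts are known. Part (i) is Jackson's theorem [7], with the coefficient bound obtained by expanding in Chebyshev polynomials. Part (ii) is the dual form of Bernstein's theorem on the approximation of $|u|$; see [12] and [5]. Part (iii) follows from symmetrization and Doob's inequality.

**PROPOSITION 2.1.** *Let $K\ge1$ be an integer.*

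*(i) Let $g$ have Lipschitz constant $a$ on $[-1,1]$, with $g(0)=0$. Its best uniform approximation $\sum_{k\le K}a_ku^k$ has error at most $Ca/K$, and $\sum|a_k|\le aC^K$.*

*(ii) There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $K$ and for which $\int|\theta|\,d(\nu_1-\nu_0)\ge c/K$.*

*(iii) For independent real random variables $Y_1,\dots,Y_k$,*

$$E\sup_y\Big|\sum_{i\le k}\big(1\{Y_i\le y\}-P(Y_i\le y)\big)\Big|\le4\sqrt k.$$

We also need the standard unbiased estimators of powers of a Poisson mean.

**PROPOSITION 2.2.** *Let $\Pi$ be a Poisson process on $I$ with intensity $Mf$, let $g$ be bounded, and let $a$ be real. Put $\mu=\int gf-a$, $v=M^{-1}\int g^2f$, and*

$$\mathcal E(z)=e^{-az}\prod_{X\in\Pi}\big(1+zg(X)/M\big),\qquad U_k=\mathcal E^{(k)}(0).$$

*Then $EU_k=\mu^k$, and*

$$EU_k^2=\sum_{j=0}^k\binom kj^2j!\,\mu^{2k-2j}v^j\le\big(|\mu|+\sqrt{kv}\big)^{2k}. \tag{2.3}$$

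PROOF. The identity $E\prod_{X\in\Pi}(1+q(X))=\exp(M\int qf)$ gives

$$E\mathcal E(z)=e^{\mu z},\qquad E\mathcal E(z)\mathcal E(z')=e^{\mu(z+z')+vzz'}.$$

Compare coefficients, and use $j!\le k^j$ for the inequality. $\square$

## 3. Asymptotics of the Estimators

The first $\lfloor n/2\rfloor$ pairs are reserved for a regression step. The scale $T$ is estimated from the other covariates, of which there are at least $N/2$.

We may treat these covariates as a Poisson process with intensity $(N/4)f$ on $I$. To do so, use only a Poisson number of them, with mean $N/4$, and report a fixed d.f. if that number exceeds $N/2$. This has probability at most $4/N$, which is negligible in all that follows. Random marking splits the process into independent Poisson processes with any prescribed shares of the intensity. For a random variable, $\|\cdot\|$ denotes the $L^2$ norm.

**LEMMA 3.1.** *Assume A.I(i) and A.II, and let $1/n\le h\le r/2$. Let $\widehat T$ be independent of the reserved pairs, and put $e=\sup_{0\le t\le h}\|\widehat T(t)-T(t)\|$. There is an estimator $\widehat G$, which is a proper d.f., such that*

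$$E\sup_y|\widehat G(y)-G_0(y)|\le C\{h^s+e+(nh)^{-1/2}\}.$$

PROOF. Consider the absolutely continuous functions on $[0,h]$ that vanish at $0$ and have derivative between $\min\varphi$ and $\max\varphi$. They form a closed convex subset of $L^2[0,h]$ containing $T$. Replace $\widehat T$ by its projection on this set. We still have

$$E\int_0^h(\widehat T-T)^2\le he^2. \tag{3.1}$$

Cut $[0,h]$ into $2m+1$ equal intervals, and let $B_0,\dots,B_m$ be the first, third, and so on. Write $\mathrm{Av}_l$ for the average over the reserved pairs with $X_i\in B_l$. By Chebyshev's inequality, each block contains at least $cnh$ pairs, except on an event of probability at most $C/(nh)$. On that event report a fixed d.f.

Otherwise form the matrix

$$V_{jl}=\mathrm{Av}_l\,(\widehat T(X_i)/h)^j,\qquad 0\le j,l\le m.$$

Its entries are bounded. By multilinearity, its determinant is an average of Vandermonde determinants whose nodes increase by steps of at least $\min\varphi/(2m+1)$. Thus $\det V\ge c$, and the solution of $V\lambda=(1,0,\dots,0)'$ is bounded. Set

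$$\widetilde G(y)=\sum_l\lambda_l\,\mathrm{Av}_l\,1\{Y_i\le y\}. \tag{3.2}$$

Let $p_y$ be the Taylor polynomial of $\Gamma(\cdot,y)$ at $0$, of degree $m$. For $0\le t\le h$,

$$|G_t(y)-p_y(\widehat T(t))|\le Ch^s+C|\widehat T(t)-T(t)|.$$

The choice of $\lambda$ gives $\sum_l\lambda_l\mathrm{Av}_l\,p_y(\widehat T(X_i))=G_0(y)$. Given $\widehat T$ and the block memberships, each $X_i$ in a block has density at most $C/h$. Hence, by (3.1),

$$E\sup_y\Big|\sum_l\lambda_l\mathrm{Av}_l\,G_{X_i}(y)-G_0(y)\Big|\le C(h^s+e), \tag{3.3}$$

where the exceptional event is excluded from the expectation. Proposition 2.1(iii), applied given the covariates and $\widehat T$, bounds the expected supremum of the centered part of (3.2) by $C(nh)^{-1/2}$.

Finally, let $\widehat G$ be the running maximum of $\widetilde G$, truncated to $[0,1]$. This is a d.f., and its uniform distance from $G_0$ is no greater than that of $\widetilde G$. $\square$

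The next two lemmas provide $\widehat T$.

**LEMMA 3.2.** *Assume A.I with $\gamma\le1/4$, and let $\varphi\in C^4(J)$. For $N^{-1/2}\le h\le r/2$ there is an estimator $\widehat T$ with*

$$e\le C\{h(N^2h)^{-2\gamma/(4\gamma+1)}+N^{-1/2}\}.$$

PROOF. Put $d=\min\{N^{-1},(N^2h)^{-1/(4\gamma+1)}\}$. Let $\delta_1,\delta_2,\delta_3$ be the largest numbers of the form $h2^{-i}$ not exceeding $N^{-1/(2\gamma+1)}$, $d$ and $(d/N)^{1/2}$, respectively. They define nested partitions of $[0,h]$, with $\delta_2\le\delta_3\le\delta_1$. Since $d\ge N^{-2/(4\gamma+1)}$,

$$\delta_1^2\le d,\qquad \delta_1\delta_3^2\le d^2. \tag{3.4}$$

Split the Poisson process into two equal shares. From the first, form the histogram $\hat f$ with bin width $\delta_1$, truncated to $J$. The Poisson moment formulas give $E|\hat f(t)-f(t)|^8\le C\delta_1^{8\gamma}$.

For $k=1,2,3$, apply Proposition 2.2 to the second share. Take $a=\hat f(t)$, and let $g$ be $\delta_k^{-1}$ times the indicator of the $\delta_k$-bin containing $t$. The resulting $U_k(t)$ has conditional mean $(f_k(t)-\hat f(t))^k$, where $f_k$ is the bin average of $f$. Put $U_0=1$. At multiples $t$ of $\delta_1$, define

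$$\widehat T(t)=\sum_{k=0}^3\frac1{k!}\int_0^t\varphi^{(k)}(\hat f(u))U_k(u)\,du.$$

Elsewhere use the value at the preceding multiple, at a cost of at most $C\delta_1\le CN^{-1/2}$.

Compare the conditional mean with the Taylor expansion of $\varphi(f)$ about $\hat f$. On each $\delta_k$-bin, $\hat f$ and $f_k$ are constant, while $f-f_k$ has integral zero and is $O(\delta_k^\gamma)$. The terms linear in $f-f_k$ therefore vanish. The conditional bias is at most

$$C\int_0^h\big\{\delta_2^{2\gamma}+\delta_3^{2\gamma}(|f-\hat f|+\delta_3^\gamma)+|f-\hat f|^4\big\}.$$

By (3.4), its $L^2$ norm is at most $Chd^{2\gamma}$.

Distinct bins are conditionally independent. By (2.3), the conditional variance of the $k$th term is at most

$$Ch\delta_k\sum_{j=1}^k(N\delta_k)^{-j}\le \frac{Ch}{N^2d},\qquad k=1,2,3.$$

Thus $e\le C\{hd^{2\gamma}+(h/(N^2d))^{1/2}+N^{-1/2}\}$. Substituting the value of $d$ proves the lemma. $\square$

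For the $L_1$ norm in white noise, the upper bounds of [12] and [8] have $(N\log N)^{-\gamma/(2\gamma+1)}$ in place of $\varepsilon_N$. A bound of that order would leave a logarithmic gap in our problem. We therefore apply polynomial approximation at several resolutions at once.

**LEMMA 3.3.** *Assume A.I, and fix $\eta>0$. For $0<h\le r/2$ there is an estimator $\widehat T$ with*

$$e\le C_\eta\{h\varepsilon_N+h^{1/2}N^{\eta-1/2}\}.$$

PROOF. Put $\ell=\log N$, $\delta=(\ell/N)^{1/(2\gamma+1)}$ and $w=\delta^\gamma$. Then $N\delta w^2=\ell$ and $\varepsilon_N=w/\ell$. Extend $\varphi$ to a Lipschitz function on the line.

Let $W$ be a bounded kernel on $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Fix $t\in[0,h]$ and put $W_j(u)=2^j\delta^{-1}W(2^j(u-t)/\delta)$. Then

$$\Big|\int W_jf-f(t)\Big|\le Cw2^{-j\gamma},\qquad j\ge0.$$

Split the process into $\Pi^*$, of intensity $(N/8)f$, and $\Pi_j$, $j\ge0$, of intensities $2^{-j}(N/16)f$. Let $\hat f$ be the kernel estimate of $f(t)$ formed from $\Pi^*$ and $W_0$, truncated to $J$. By Bernstein's inequality there is a constant $B\geq 1$ such that

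$$\Omega=\{|\hat f-f(t)|\le Bw\}$$

has probability at least $1-2/N$. We first work on $\Omega$, conditionally on $\Pi^*$.

Let $1\le K\le\ell$. Let $S(u)=\sum_{k\le K}a_ku^k$ be the best approximation to $\varphi(\hat f+Bwu)-\varphi(\hat f)$ on $[-1,1]$. Its error is at most $Cw/K$, and $\sum|a_k|\le wC^K$. Define

$$d_0=\frac{\int W_0f-\hat f}{Bw},\qquad d_j=\frac{\int(W_j-W_{j-1})f}{Bw}\quad(j\ge1).$$

Then $|d_j|\le C2^{-j\gamma}$, and $\sum_jd_j=(f(t)-\hat f)/(Bw)$ lies in $[-1,1]$. Expand

$$S\Big(\sum_jd_jz^j\Big)=\sum_{q\ge0}\beta_qz^q,\qquad \beta_q=\sum_{k\le K}a_k\sum_{j_1+\dots+j_k=q}d_{j_1}\cdots d_{j_k}.$$

The left side is analytic for $|z|<2^\gamma$ and is bounded by $wC^K$ on $|z|=2^{\gamma/2}$. Cauchy's estimate gives $|\beta_q|\le wC^K2^{-q\gamma/2}$. With $Q=C_1K$ for a large integer constant $C_1$, it follows that $\sum_{q>Q}|\beta_q|\le w2^{-K}$. Hence

$$\Big|\varphi(\hat f)+\sum_{q\le Q}\beta_q-\varphi(f(t))\Big|\le Cw/K. \tag{3.5}$$

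Proposition 2.2, applied to $\Pi_j$, gives unbiased estimators $U_{j,k}$ of $d_j^k$. Here $v\le C4^j/\ell$, so $\|U_{j,k}\|\le(C2^j)^k$ for $k\le K$. In $\sum_{q\le Q}\beta_q$, replace each monomial $\prod_jd_j^{k_j}$ by $\prod_jU_{j,k_j}$, and call the result $Z$.

Since the $\Pi_j$ are independent, $Z$ is unbiased for $\sum_{q\le Q}\beta_q$. Each product has norm at most $C^K2^Q$. For each $k\le K$ there are at most $\binom{Q+k}k\le2^{Q+K}$ tuples $(j_1,\dots,j_k)$. Therefore $\|Z\|\le wC_2^K$.

Put $\eta'=\min\{\eta/2,\gamma/(6\gamma+3)\}$. Choose $K=\lfloor c\ell\rfloor$, with $c\le1$ so small that $C_2^K\le N^{\eta'}$, and set

$$\hat\varphi(t)=\varphi(\hat f)+\max\{-1,\min(Z,1)\}.$$

On $\Omega$, truncation changes the conditional mean by at most $\|Z\|^2\le w^2N^{2\eta'}=o(w/\ell)$. Off $\Omega$, the estimator is bounded. Removing the conditioning and using (3.5), we obtain

$$|E\hat\varphi(t)-\varphi(f(t))|\le C_\eta\varepsilon_N,\qquad \operatorname{Var}\hat\varphi(t)\le Cw^2N^{2\eta'}.$$

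The values $\hat\varphi(t)$ and $\hat\varphi(t')$ are independent when $|t-t'|>2\delta$. Thus $\widehat T(t)=\int_0^t\hat\varphi$ has bias at most $C_\eta h\varepsilon_N$ and variance at most

$$Ch\delta w^2N^{2\eta'}=Ch\ell N^{2\eta'-1}\le C_\eta hN^{2\eta-1}.\qquad\square$$

**THEOREM 3.1.**

*(a) If $\varphi$ is affine, then $R(\mathcal P(\varphi))\le C\rho_0$, even when A.I(ii) is dropped.*

*(b) If $\varphi\in C^4(J)$, then $R(\mathcal P(\varphi))\le C(\rho_0+\rho_1)$.*

*(c) For every $\varphi$ satisfying A.III, $R(\mathcal P(\varphi))\le C(\rho_0+\rho_2)$.*

*(d) $R(\mathcal P_{NW}\cup\mathcal P_{RNN})\le C(\rho_0+\rho_3)$.*

PROOF. In (a), (b) and (c), let $h^*$ be $h_0$, $\min(h_0,h_1)$ and $\min(h_0,h_2)$, respectively.

In (a), $T(t)$ is a known linear combination of $t$ and $F(t)-F(0)$, so the empirical d.f. gives $e\le CN^{-1/2}$. In (b), use Lemma 3.2, replacing $\gamma$ by $1/4$ if it is larger; this does not change $h^*$. In (c), use Lemma 3.3 with $\eta=1/(2s+1)$, and note that $(nh)^{1/2}h^{1/2}N^{\eta-1/2}\le h/h_0$. In each case (2.2) yields

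$$(nh)^{1/2}(h^s+e)\le C(h/h^*)^{1/2},\qquad n^{-1/3}\le h\le h^*. \tag{3.6}$$

Lemma 3.1 with $h=h^*$ proves (a)–(c).

For (d), put $s'=\min(s,1+\gamma)$. Under either hypothesis, the chain rule shows that $t\mapsto G_t(y)$ belongs to $\Sigma(s',C)$. Apply (a) with $\varphi=1$ and smoothness $s'$. $\square$

**COROLLARY 3.1.** *In cases (a)–(c), fix $P\in\mathcal P(\varphi)$ and $y$, and let $n^{-1/3}\le h=o(h^*)$. Then the estimator (3.2) satisfies*

$$(nh)^{1/2}\{\widetilde G(y)-G_0(y)\}\xrightarrow{\mathcal L}\mathcal N\big(0,\ c_mG_0(y)(1-G_0(y))/f(0)\big),$$

*where $c_m$ depends only on $m$.*

PROOF. By (3.6), the bias (3.3) is $o((nh)^{-1/2})$, and $e=o(h)$. Hence $V_{jl}$ converges in probability to $\varphi(f(0))^j$ times the mean of $u^j$ over $B_l/h$. It follows that $\lambda$ converges to a vector $\lambda^*$ depending only on $m$. Each block count is asymptotic to $nhf(0)/(4m+2)$. The conditional Lindeberg theorem gives the result, with $c_m=(4m+2)\sum_l\lambda_l^{*2}$. $\square$

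REMARK 3.1. The estimators use the parameters of the class, and we have not optimized constants. The limiting variance does not involve $\varphi$, because $h$ is measured on the covariate axis. The scale enters through the largest width $h^*$ that can be used. We show next that the resulting rates are optimal.

## 4. Lower Bounds and the Comparison of Scales

Fix $y_0$. Let $\Phi_0,\Phi_1$ be the normal d.f.'s with unit variance and means $y_0+1$, $y_0-1$, and put $b=\Phi_1(y_0)-\Phi_0(y_0)>0$. For a function $p$ with values in $[1/4,3/4]$, let $P_{f,p}$ be the law of the data when the design density is $f$ and

$$G_t=(1-p(t))\Phi_0+p(t)\Phi_1.$$

These conditional d.f.'s have bounded derivatives of every order in $y$. We always take $p=1/2$ off $I$. Comparison with Bernoulli responses and Pinsker's inequality bound the total variation distance:

$$\mathrm{TV}(P_{f,p},P_{f,\tilde p})^2\le3n\int(p-\tilde p)^2f. \tag{4.1}$$

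For a small fixed $\kappa>0$, put

$$p_f(t)=\frac12+\kappa\int_{-r}^t\varphi(f(u))\,du,\qquad t\in I, \tag{4.2}$$

and write $P_f=P_{f,p_f}$. The corresponding $\Gamma(\cdot,y)$ is affine, so A.II holds.

We now perturb the design. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. Let $u$ range over a fixed compact subset of the interior of $J$. A *bump* is a function

$$c_0\theta\delta^\gamma\psi((t-a)/\delta),\qquad |\theta|\le1,\quad 0<\delta\le1,$$

supported in $I$. If $c_0$ is small enough, then $u$ plus any sum of bumps with disjoint supports satisfies A.I. Indeed, the derivative bounds follow by scaling, and at most two bumps enter the Hölder condition for any pair of points. Off $I$, complete all such functions to probability densities in one fixed way, depending only on $u$.

Let $f_0$ be a density of this form that equals $u$ on $[-h,h]\subset I$. For an integer $D$, put $\delta=h/D$, $A=c_0\delta^\gamma$ and

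$$f_\theta(t)=f_0(t)+A\sum_{j=-D}^{D-1}\theta_j\psi(t/\delta-j).$$

Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$. Under the prior $\pi_\omega$, $\omega=0,1$, the $\theta_j$ are independent, with law $\nu_\omega$ for $j<0$ and law $\nu_{1-\omega}$ for $j\ge0$. The reversal at zero makes the two priors give the same mean change of scale outside $[-h,h]$.

Let $\tau$ be the total variation distance between the two mixture laws of $X_1,\dots,X_N$. Put

$$\xi(\theta)=\int_0^1\{\varphi(u+A\theta\psi(t))-\varphi(u)\}\,dt,\qquad \Delta=\Big|\int\xi\,d(\nu_1-\nu_0)\Big|.$$

**LEMMA 4.1.** *Let $c_1>0$ be a sufficiently small constant. Suppose that*

$$\Delta=c_1(nh^3)^{-1/2},\qquad nh\delta A^2\to0,\qquad \tau\le1/8.$$

*Then, for large $n$ and every estimator, there is a $\theta$ such that*

$$P_{f_\theta}\big\{|\widehat G(y_0)-G_0(y_0)|\ge \tfrac14b\kappa c_1(nh)^{-1/2}\big\}\ge\tfrac13.$$

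*The constants do not depend on $f_0$.*

PROOF. Write $p_\theta=p_{f_\theta}$, and let $\bar p_\omega$ be its mean under $\pi_\omega$. Each bump changes (4.2) by at most $C\delta A$, and these changes are independent. Hence

$$\operatorname{Var}_\omega p_\theta(t)\le Ch\delta A^2,\qquad t\in I. \tag{4.3}$$

The difference $\bar p_1-\bar p_0$ vanishes outside $[-h,h]$, is bounded by $\kappa h\Delta+C\delta A$, and has modulus $\kappa h\Delta$ at zero. For both $\omega$, therefore,

$$nE_\omega\int(p_\theta-\bar p_0)^2f_\theta\le C(nh^3\Delta^2+nh\delta A^2)=Cc_1^2+o(1).$$

By (4.1), replacing $p_\theta$ by $\bar p_0$ moves either mixture law of the data by at most $Cc_1+o(1)$ in total variation. After this replacement the responses have the same conditional law under both mixtures, so the distance between them is $\tau$. For small $c_1$ and large $n$, the original mixtures are thus at distance at most $1/4$.

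The prior means of $G_0(y_0)$ differ by $g_n=b\kappa c_1(nh)^{-1/2}$. The test that selects the mean nearer to $\widehat G(y_0)$ errs with probability at least $3/8$ under one of the mixtures. By (4.3) and Chebyshev's inequality, $G_0(y_0)$ is within $g_n/4$ of its prior mean with probability $1-O(nh^2\delta A^2)=1-o(1)$. When this holds and the test errs, the estimation error is at least $g_n/4$. $\square$

**THEOREM 4.1.** *In each of the following cases, for large $n$, every estimator satisfies*

$$\sup_{P\in\mathcal P}P\{|\widehat G(y_0)-G_0(y_0)|\ge c\rho\}\ge1/3.$$

*(a) $\mathcal P=\mathcal P(\varphi)$ and $\rho=\rho_0$.*

*(b) $\mathcal P=\mathcal P(\varphi)$, where $\varphi$ is not affine on $J$, and $\rho=\rho_0+\rho_1$.*

*(c) $\mathcal P=\mathcal P(\varphi)$, where $\varphi$ has a corner, and $\rho=\rho_0+\rho_2$.*

*(d) $\mathcal P=\mathcal P_{NW}\cup\mathcal P_{RNN}$ and $\rho=\rho_0+\rho_3$. This holds even if $f$ is revealed to the estimator.*

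PROOF. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$.

(a) Take $f$ constant on $I$, so that $T$ is linear. Compare $p=1/2$ with $\tilde p=1/2+ch_0^s\chi(t/h_0)$. For small $c$, both satisfy A.II, and (4.1) bounds the distance between the laws by $1/4$. The two values of $G_0(y_0)$ differ by $bc\rho_0$, which proves the claim.

By (a), in (b) and (c) we need consider only those $n$ for which $h_1\le h_0$ or $h_2\le h_0$, respectively. Take $f_0=u$ on $I$, and write $\sigma=A^2\delta u^{-1}\int\psi^2$. It suffices to obtain $\Delta\ge c(nh^3)^{-1/2}$, since replacing $\nu_1$ by a convex combination of $\nu_0$ and $\nu_1$ then gives the equality in Lemma 4.1. Our bounds on $\tau$ remain valid after this replacement.

(b) Here $\gamma<1/4$. Take $h=h_1$, and let $\delta=h/D$ be as large as possible subject to $\delta\le(N^2h)^{-1/(4\gamma+1)}$. This bound is less than $h$, so $\delta$ is within a factor of two of it. By (2.2), $A^2\asymp(nh^3)^{-1/2}$.

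Let $\nu_0$ be the unit mass at $0$, and let $\nu_1$ be uniform on $\{-1,1\}$. Since $\varphi$ is not affine, there is a smooth $\zeta$, supported in the interior of $J$, with $\int\varphi\zeta''\ne0$. Showing the dependence of $\xi$ on $u$, a change of variable and Taylor's formula give

$$\int\zeta(u)\,\frac{\xi_u(1)+\xi_u(-1)}2\,du=\frac{A^2}2\int\psi^2\int\varphi\zeta''+O(A^4).$$

Hence some $u$ in the support of $\zeta$ has $\Delta\ge cA^2$, as required.

To bound $\tau$, note that $\int f_\theta f_{\theta'}/f_0=1+\sigma\sum_j\theta_j\theta_j'$. Let $\theta,\theta'$ be independent draws from the same prior. The chi-square divergence of that covariate mixture from $f_0^{\otimes N}$ is

$$E\Big(1+\sigma\sum_j\theta_j\theta_j'\Big)^N-1\le e^{DN^2\sigma^2/2}-1\le e^{Cc_0^4}-1.$$

Here we used that only $D$ of the products $\theta_j\theta'_j$ can be nonzero, and that they are independent, symmetric and bounded by one. Thus $\tau\le1/8$ for small $c_0$. Finally,

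$$nh\delta A^2\le(h\delta)^{1/2}(N^2h\delta A^4)^{1/2}\to0,$$

and Lemma 4.1 applies.

(c) Let $u$ be the corner, and put $h=h_2$ and $\ell=\log N$. Let $\delta=h/D$ be as large as possible subject to $\delta\le\delta_*=(\ell/N)^{1/(2\gamma+1)}$. Since $h^3\ge\ell\delta_*$, we have $h\ge\delta_*$ and $\delta\asymp\delta_*$.

Take $\nu_0,\nu_1$ from Proposition 2.1(ii), with $K=\lceil\ell\rceil$. By (2.1), $\xi(\theta)=b_2A|\theta|\int|\psi|+O(A^2)$. Therefore

$$\Delta\ge cA/K\ge c\varepsilon_N=c(nh^3)^{-1/2}.$$

Condition on the cell $[j\delta,(j+1)\delta)$, if any, into which each covariate falls. The law of this allocation does not depend on $\theta$. Given the allocation, distinct cells are independent under either mixture. If cell $j$ contains $N_j$ points, their rescaled positions have joint density

$$\int\prod_{i\le N_j}\{1+A\theta\psi(t_i)/u\}\,d\nu(\theta),\qquad \nu=\nu_0\text{ or }\nu_1.$$

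The products of the $\psi(t_i)$ over distinct subsets are orthogonal, and the first $K$ moments of $\nu_0$ and $\nu_1$ agree. The squared total variation distance between these two densities is therefore at most

$$\sum_{k>K}\binom{N_j}k\Big(A^2u^{-2}\int\psi^2\Big)^k.$$

Now $E\binom{N_j}k\le(Nu\delta)^k/k!$. Summing over the cells and using Jensen's inequality,

$$\tau\le2D\Big(\sum_{k>K}\frac{(N\sigma)^k}{k!}\Big)^{1/2}\le2D\exp\{(e^6N\sigma-6K)/2\}.$$

We have $N\sigma\le Cc_0^2\ell$ and $D\le2N$. For small $c_0$, it follows that $\tau\le4N^{-3/2}$. Also

$$nh\delta A^2\le Chn\ell/N\le Ch_0\log n\to0.$$

Lemma 4.1 again applies.

(d) Take $h=h_3$ and $f(t)=u+ch^\gamma\chi'(t/h)$ on $I$. This satisfies A.I for small $c$. On $I$, put

$$p(t)=\tfrac12+\kappa u(t+r),\qquad \tilde p(t)=\tfrac12+\kappa\int_{-r}^tf.$$

The first gives a member of $\mathcal P_{NW}$ and the second a member of $\mathcal P_{RNN}$, with the same design. Their difference is $\kappa ch^{1+\gamma}\chi(t/h)$. By (2.2) and (4.1), the laws are at distance at most $1/4$ for small $c$, while the values of $G_0(y_0)$ differ by $b\kappa c\rho_3$. Together with (a), this proves (d). $\square$

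The limit theorems of [13] concern a fixed distribution. The obstructions in (b) and (c) persist in that form.

**THEOREM 4.2.** *Let $N=n$. Suppose either that $\varphi\in C^4(J)$ is not affine and $\gamma<(s-1)/(4s+6)$, or that $\varphi$ has a corner and $\gamma<(s-1)/3$. Put $\rho=\rho_1$ in the first case and $\rho=\rho_2$ in the second. For every sequence of estimators $\widehat G_n$ there is a single $P\in\mathcal P(\varphi)$ such that*

$$P\{|\widehat G_n(y_0)-G_0(y_0)|\ge c\rho\}\ge1/4\quad\text{for infinitely many }n.$$

PROOF. The conditions on $\gamma$ ensure that $h_1\le h_0$ or $h_2\le h_0$, respectively, for large $n$. In both cases the level $u$ in the preceding proof can be fixed. In the second case take the corner. In the first, take an interior point with $\varphi''(u)\ne0$, where Taylor's formula gives $\Delta\ge cA^2$.

Start with $f^{(0)}=u$ on $I$, and put $n_0=1$. Suppose that $f^{(k-1)}$ is $u$ plus finitely many bumps, whose supports are disjoint and avoid zero. Choose $n_k>n_{k-1}$ so large that $[-h,h]$ misses these supports, that $A\le n_{k-1}^{-2}$, and that Lemma 4.1 applies with $f_0=f^{(k-1)}$. This is possible because the bounds on $\Delta$ and $\tau$ used only the equality $f_0=u$ on $[-h,h]$. Let $f^{(k)}$ be the density that the lemma supplies for $\widehat G_{n_k}$. Its bumps again avoid zero, since $\psi$ has compact support in $(0,1)$.

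The uniform limit $f$ satisfies A.I, and $\sup|f-f^{(k)}|\le n_k^{-2}$. At sample size $n_k$, the laws $P_f$ and $P_{f^{(k)}}$ differ by $O(1/n_k)$ in total variation. Their values of $G_0(y_0)$ differ by $O(n_k^{-2})$. The conclusion of Lemma 4.1 therefore passes to $P_f$, with half the error threshold and with $1/4$ in place of $1/3$. $\square$

**COROLLARY 4.1.** *The following rates are exact, for every sequence $N\ge n$:*

$$R(\mathcal P(\varphi))\asymp\begin{cases}\rho_0,&\varphi\text{ affine},\\ \rho_0+\rho_1,&\varphi\in C^4(J)\text{ and not affine},\\ \rho_0+\rho_2,&\varphi\text{ with a corner},\end{cases}$$

$$R(\mathcal P_{NW}\cup\mathcal P_{RNN})\asymp\rho_0+\rho_3.$$

*When $N=n$, the rate $\rho_0$ is attainable in the last three cases if and only if*

$$\gamma\ge\frac{s-1}{4s+6},\qquad\gamma\ge\frac{s-1}3,\qquad\gamma\ge s-1,$$

*respectively. When $N=n$, a function $\varphi$ satisfying A.III admits the rate $\rho_0$ for every $\gamma>0$ if and only if it is affine on $J$.*

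PROOF. Combine Theorems 3.1 and 4.1 and compare exponents. For the last assertion, use Theorem 4.1(b) with $\gamma<(s-1)/(4s+6)$. $\square$

REMARK 4.1. In Theorem 4.2 the ratio $\rho/\rho_0$ exceeds a positive power of $n$. Under the distribution constructed there, the error is not $O(\rho_0(\log n)^k)$ for any $k$, either in probability or almost surely. Thus, below the thresholds, no estimator has the almost sure rate or the limit law that [13] obtains at the optimal bandwidth, for all members of the class.

REMARK 4.2. The loss from not knowing which of the NW and RNN scales is correct is a loss of uniformity only. Use the estimator for $\mathcal P_{NW}$ if the empirical d.f. of the pairs is within uniform distance $n^{-1/4}$ of that class, and the estimator for $\mathcal P_{RNN}$ otherwise. By the Arzelà–Ascoli theorem, applied to $f$ and to $t\mapsto G_t(y)$ for each $y$, a member of $\mathcal P_{RNN}$ at distance zero from $\mathcal P_{NW}$ belongs to $\mathcal P_{NW}$. A valid estimator is therefore selected with probability tending to one, and the error is $O_p(\rho_0)$ at each fixed member of the union. By Theorem 4.1(d), this cannot hold uniformly when $\gamma<s-1$.

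REMARK 4.3. Following the deficiency viewpoint of [13], one may count the observations needed to repair the loss. For a non-affine $C^4$ function $\varphi$ and $\gamma<(s-1)/(4s+6)$, Corollary 4.1 shows that the rate $\rho_0$ is restored exactly when the total number of covariates satisfies

$$N\ge c\,n^{\frac{s-1+(4s-2)\gamma}{4\gamma(2s+1)}}$$

for some $c>0$. The exponent exceeds one, and no further responses are needed. For the choice between the NW and RNN scales with $\gamma<s-1$, no number of further covariates restores the minimax rate $\rho_0$.

## References

[1] AZIZYAN, M., SINGH, A. and WASSERMAN, L.: *Density-sensitive semisupervised inference.* Ann. Statist. **41** (2013), 751–771.

[2] BICKEL, P.J. and RITOV, Y.: *Estimating integrated squared density derivatives: sharp best order of convergence estimates.* Sankhyā Ser. A **50** (1988), 381–393.

[3] BIRGÉ, L. and MASSART, P.: *Estimation of integral functionals of a density.* Ann. Statist. **23** (1995), 11–29.

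[4] CAI, T.T. and LOW, M.G.: *Minimax estimation of linear functionals over nonconvex parameter spaces.* Ann. Statist. **32** (2004), 552–576.

[5] CAI, T.T. and LOW, M.G.: *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.* Ann. Statist. **39** (2011), 1012–1041.

[6] CARROLL, R.J. and HÄRDLE, W.: *Symmetrized nearest neighbor regression estimates.* Statist. Probab. Lett. **7** (1989), 315–318.

[7] DEVORE, R.A. and LORENTZ, G.G.: *Constructive Approximation.* Springer, 1993.

[8] HAN, Y., JIAO, J. and MUKHERJEE, R.: *On estimation of $L_r$-norms in Gaussian white noise models.* Probab. Theory Related Fields **177** (2020), 1243–1294.

[9] HAN, Y., JIAO, J., WEISSMAN, T. and WU, Y.: *Optimal rates of entropy estimation over Lipschitz balls.* Ann. Statist. **48** (2020), 3228–3250.

[10] JENNEN-STEINMETZ, C. and GASSER, T.: *A unifying approach to nonparametric regression estimation.* J. Amer. Statist. Assoc. **83** (1988), 1084–1089.

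[11] KERKYACHARIAN, G. and PICARD, D.: *Estimating nonquadratic functionals of a density using Haar wavelets.* Ann. Statist. **24** (1996), 485–507.

[12] LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V.: *On estimation of the $L_r$ norm of a regression function.* Probab. Theory Related Fields **113** (1999), 221–253.

[13] MEHRA, K.L., RAMA KRISHNAIAH, Y.S. and RAO, M. SUDHAKARA: *Asymptotic properties of smoothed vs. unsmoothed conditional distribution function estimators.* Bull. Inform. Cybernet. **25** (1992), 71–97.

[14] STONE, C.J.: *Optimal rates of convergence for nonparametric estimators.* Ann. Statist. **8** (1980), 1348–1360.

[15] STUTE, W.: *Conditional empirical processes.* Ann. Statist. **14** (1986), 638–647.
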